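\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cF}{\mathcal F}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dist}{\mathsf D}
\newcommand{\one}{\mathbf 1}

\title{\textbf{Epoch Covariance, Diffusion Limits, and\\ Asymptotic Normality of Random Reshuffling}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random reshuffling (RR) is the usual implementation of stochastic gradient descent (SGD), but the classical limit theorems for SGD do not describe it: under their normalization its limiting covariance is zero. We determine the law of its fluctuations. For $n$ samples, batch size $b$ and step size $\eta$, put $\tau=\eta/b$ and $\gamma=n\tau$. We compute exactly the covariance $\Gamma$ of the leading noise that survives an epoch. On smooth, possibly nonconvex losses, the epoch iterates fluctuate at scale $\gamma^{3/2}/\sqrt n$ around gradient descent on a modified loss, and the rescaled path converges to a linear diffusion with noise covariance $\Gamma$. For strongly convex sums of convex losses, the long-run law is an explicit Gaussian up to error $O(\sqrt\tau)$ in a smooth metric. This bound is uniform in $n$ and $b$, holds at every epoch length, and has optimal order. For decreasing steps we prove central limit theorems for the last and the averaged iterate. Finally, a combination of two iterates of one run has mean-square error $O(1/(nK^3))$ after $O(K+\log n)$ epochs, without the $1/(nK)^2$ term of the known rates.
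\end{abstract}

\section{Introduction}

Most implementations of stochastic gradient descent (SGD) permute the training set, cut it into mini-batches, take one step per batch, and permute again. This scheme, random reshuffling (RR), differs from independent sampling in several documented ways. Its error decays faster over many epochs, its mean follows a regularized loss, and its gradient errors are negatively correlated in time.

Under independent sampling the distribution of the iterates is well understood. They are approximately Gaussian at scale $\sqrt{\eta/b}$, with a covariance that solves a Lyapunov equation \citep{fabian,pflug,ky}. For RR on a fixed dataset, the limit at that scale is zero \citep{hu}. At the finer scale $\eta$, the error of the averaged iterates has a deterministic limit \citep{gop}. Continuous-time models have been proposed \citep{ap,perko}, but to our knowledge no nondegenerate small-step limit law has been proved for RR on general smooth losses. This paper gives the centering, the scale and the limit law.

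\subsection{Motivation: The Noise That Survives an Epoch}

Let $F=n^{-1}\sum_i f_i$, and let $f_{B_0},\dots,f_{B_{m-1}}$ be the mini-batch losses of one epoch. For fixed $m$, Taylor expansion shows that the epoch maps $\theta$ to
\begin{equation}\label{eq:intro}
\theta-m\eta\nabla F(\theta)+\eta^2\sum_{s<t}\nabla^2f_{B_t}(\theta)\nabla f_{B_s}(\theta)+O(\eta^3).
\end{equation}
The first-order term is deterministic because every sample is used once. Randomness enters at second order, through a statistic of pairs of samples. Its mean shifts the iterates by order $\eta$, and its fluctuations accumulate to order $\eta^{3/2}$.

Expansion \eqref{eq:intro} is informative only when a whole epoch moves the iterate very little, which need not hold on a large dataset. We therefore seek an approximation whose error does not grow with $n$.

\subsection{Contributions and scope}

Write $\tau=\eta/b$, and let $\gamma=n\tau$ be the sum of the step sizes in one epoch. We show that $\tau$ alone controls the distance to normality, while $\gamma$ sets the covariance.

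\medskip\noindent
\fbox{\parbox{\dimexpr\linewidth-2\fboxsep-2\fboxrule\relax}{\small
\textbf{Main Results (informal).}\\[3pt]
\begin{tabular}{@{}lp{0.77\linewidth}@{}}
Theorem~\ref{thm:cov} & The exact covariance of the second-order term in \eqref{eq:intro}, for all $n$ and $b$.\\[2pt]
Theorem~\ref{thm:diff} & A diffusion limit at scale $\gamma^{3/2}/\sqrt n$, without convexity.\\[2pt]
Theorem~\ref{thm:stat} & One Gaussian formula for the long-run law at all epoch lengths, with optimal error $O(\sqrt\tau)$.\\[2pt]
Theorem~\ref{thm:clt} & Last-iterate and averaged central limit theorems (CLTs) for decreasing steps.\\[2pt]
Theorem~\ref{thm:oracle} & Mean-square error $O(1/(nK^3))$ for $2\theta_{2K}-\theta_K$.
\end{tabular}}}

\medskip
The results concern iterates at the ends of epochs and losses with Lipschitz Hessians. Constants may depend on the dimension.

\subsection{Organization}

Section~\ref{sec:lit} discusses earlier work, and Section~\ref{sec:setup} gives the model. Section~\ref{sec:cov} computes the epoch covariance. Sections~\ref{sec:diff} and~\ref{sec:stat} treat constant steps on finite and infinite horizons. Section~\ref{sec:dec} treats decreasing steps. Section~\ref{sec:example} checks the constants on an example, and Section~\ref{sec:disc} concludes. Appendix~\ref{app} proves three auxiliary lemmas.

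\section{Literature Review and Positioning}\label{sec:lit}

Earlier results on RR differ in whether they describe moments or distributions, and in whether they concern the algorithm or a surrogate. Table~\ref{tab:pos} lists the closest ones.

\paragraph{Mean-square rates.}
After $K$ epochs on strongly convex quadratics, RR with a tuned constant step has error $\widetilde\Theta(1/(nK)^2+1/(nK^3))$ \citep{ss,rgp}. \citet{li} gives sharp rates under Lipschitz Hessians. For general smooth losses see \citet{njn,mkr,liu}. These works do not identify a limit law. Our preliminary moment bounds are of a standard kind, and one uses the transposition coupling of \citet{njn}.

\paragraph{Asymptotics of reshuffling.}
For steps of order $k^{-\alpha}$ with $1/2<\alpha<1$, \citet{gop} find the almost sure leading bias of the averaged iterates. For quadratics they subtract an estimate of it and reach suboptimality $O(K^{-2})$ with high probability. We identify the fluctuation below that bias. \citet{hu} show that shuffling has zero covariance in the classical CLT. \citet{evv} study a smoothed RR chain at a fixed step size, prove an ergodic CLT for its time averages, and reduce its bias by Richardson extrapolation. For extrapolation under independent sampling see \citet{ddb}.

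\paragraph{Surrogate models.}
\citet{ying} and \citet{kr} compute steady-state second moments in linear models with one common Hessian. The first two terms of our formula \eqref{eq:Sigma} are a calculation of that kind. \citet{ap} and \citet{perko} study continuous-time models driven by Brownian motions with an epoch structure. Our theorems concern the nonlinear algorithm itself. A model with one common Hessian misses both the bias, which can exceed the fluctuations, and part of the covariance.

\paragraph{Modified losses and permutation statistics.}
The mean of \eqref{eq:intro}, and the regularizer $R$ below, are due to \citet{smith}. \citet{sw} analyze RR as a randomized splitting method, where errors of order $\eta^{3/2}$ also appear. Our variance calculation follows the classical treatment of rank statistics \citep{daniels}, and our normal approximation uses the coupling method of \citet{bolt}.

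\begin{table}[t]
\centering\small
\caption{Closest earlier results and their counterparts here.}\label{tab:pos}
\begin{tabular}{@{}p{2.5cm}p{5cm}p{6cm}@{}}
\toprule
Object & Earlier work & This paper\\
\midrule
Epoch noise & Mean and norm bounds & Exact covariance (Thm.~\ref{thm:cov})\\
Trajectory & Modified loss, proposed models & Functional CLT (Thm.~\ref{thm:diff})\\
Long-run law & Moments of linear surrogates & Gaussian law, uniform in $n,b$ (Thm.~\ref{thm:stat})\\
Decreasing steps & Zero or deterministic limits & Gaussian limits (Thm.~\ref{thm:clt})\\
Bias removal & Suboptimality $O(K^{-2})$ & $O(1/(nK^3))$ (Thm.~\ref{thm:oracle})\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem Setup and Preliminaries}\label{sec:setup}

\subsection{Notation}

We write $|\cdot|$ for the Euclidean and operator norms, $\|X\|_p=(\E|X|^p)^{1/p}$, and $x^{\otimes2}=xx^\top$. For random vectors in $\R^d$, let
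\[
\dist(X,Y)=\sup_\varphi|\E\varphi(X)-\E\varphi(Y)|,
\]
where $\varphi\in C^3(\R^d)$ has its first three derivatives bounded by $1$. Convergence in $\dist$ implies convergence in distribution. We use the bounds
\begin{equation}\label{eq:metric}
\dist(X,Y)\le\|X-Y\|_1,\qquad \dist\bigl(\cN(0,S),\cN(0,S')\bigr)\le\tfrac d2|S-S'|.
\end{equation}
The second follows by differentiating $\E\varphi$ along the covariances $(1-t)S+tS'$.

\subsection{Objective and sampling scheme}

Let $n=mb$ with integers $m\ge2$ and $b\ge1$. A uniform permutation $\pi$ of $\{1,\dots,n\}$ defines batches $B_t=\{\pi(tb+1),\dots,\pi(tb+b)\}$ for $0\le t<m$. Epoch $k$ uses an independent permutation $\pi_k$, with batches $B_{k,t}$. From a deterministic $\theta_0\in\R^d$, RR computes
\[
\theta_{k,0}=\theta_k,\qquad
\theta_{k,t+1}=\theta_{k,t}-\frac\eta b\sum_{i\in B_{k,t}}\nabla f_i(\theta_{k,t}),\qquad
\theta_{k+1}=\theta_{k,m}.
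\]
Recall that $\tau=\eta/b$. We call $\gamma=m\eta=n\tau$ the \emph{epoch length}.

An array $(x_i)_{i\le n}$ is \emph{centered} if $\sum_ix_i=0$. Its batch mean is $x(B)=b^{-1}\sum_{i\in B}x_i$, written $x(B;\theta)$ if the array depends on $\theta$. A \emph{linear statistic} is a vector $\sum_jx_{j,\pi(j)}$, where each array $(x_{j,i})_{i}$ is deterministic and centered. The $x_{j,i}$ are its \emph{entries}.

\subsection{Regularity conditions}

\begin{assumption}[Smoothness]\label{ass:smooth}
Each $f_i$ is twice differentiable, $|\nabla^2f_i|\le L$, the Hessian $\nabla^2f_i$ is $L_2$-Lipschitz, and $|\nabla f_i(\theta_0)|\le\sigma$.
\end{assumption}

\begin{assumption}[Strong convexity]\label{ass:sc}
$F$ is $\mu$-strongly convex, with minimizer $\theta^\star$.
\end{assumption}

Assumption~\ref{ass:smooth} is in force throughout. Constants $C$, and those in $O(\cdot)$, depend only on $d,L,L_2,\sigma$, the moment order in use, and the horizon $T$ or the modulus $\mu$. Unless we say that the dataset is fixed, they do not depend on $n$, $b$, $\eta$ or the epoch index. Under Assumption~\ref{ass:sc} we have $|\theta_0-\theta^\star|\le\sigma/\mu$.

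\subsection{Key quantities}

Put $g=\nabla F$ and $H=\nabla^2F$. Define the centered arrays
\[
u_i=\nabla f_i-g,\qquad A_i=\nabla^2f_i-H,\qquad w_i=A_ig-Hu_i,
\]
all functions of $\theta$. The gradient covariance and the regularizer are
\[
G=\frac1{n-1}\sum_iu_i^{\otimes2},\qquad R=\frac{1-1/m}{4}\Tr G,
\qquad\text{so that}\qquad \nabla R=\frac{1-1/m}{2(n-1)}\sum_iA_iu_i .
\]
The functions $u_i,A_i,w_i,\nabla R$ are bounded and Lipschitz on each ball around $\theta_0$, uniformly in $n$ and $b$. Also $|\nabla R(\theta)|\le C(1+|\theta-\theta_0|)$. A star denotes evaluation at $\theta^\star$.

\section{Covariance Identification for Reshuffling Noise}\label{sec:cov}

Since $\sum_tu(B_t)=0$, the second-order term of \eqref{eq:intro} equals $\eta^2\binom m2Hg+\gamma^2(\Lambda+Q)$, where
\[
\Lambda=\frac1{m^2}\sum_{t}t\,w(B_t),\qquad Q=\frac1{m^2}\sum_{s<t}A(B_t)u(B_s).
\]
We compute the mean and covariance of $\Lambda+Q$ at a fixed $\theta$.

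\subsection{Covariance of two batches}

\begin{lemma}\label{lem:two}
For centered arrays of vectors $x$ and $z$,
\[
\E\bigl[x(B_s)z(B_t)^\top\bigr]=\Bigl(\frac{\one\{s=t\}}b-\frac1n\Bigr)\frac1{n-1}\sum_ix_iz_i^\top .
\]
\end{lemma}

The case $s=t$, $x=z$ is the finite-population correction of survey sampling; see \citet[Lemma~4.1]{zm}.

\begin{proof}
Centering gives $\E[x_{\pi(j)}z_{\pi(j')}^\top]=(\one\{j=j'\}-\frac1n)\frac1{n-1}\sum_ix_iz_i^\top$. Average over the positions $j$ of batch $s$ and $j'$ of batch $t$.
\end{proof}

\subsection{From batches to the epoch}

Let $a_{ij}=A_ju_i-A_iu_j$. For $b\ge2$ and $i\ne j$, let
\[
h_{ij}=A_ju_i+A_iu_j+\frac{2(A_iu_i+A_ju_j)}{n-2}-\frac{2\sum_lA_lu_l}{(n-1)(n-2)} .
\]
Direct summation gives
\begin{equation}\label{eq:rows}
\sum_{j\ne i}a_{ij}=\sum_{j\ne i}h_{ij}=0\qquad\text{for every }i.
\end{equation}

\begin{theorem}[Exact epoch covariance]\label{thm:cov}
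We have $\E\Lambda=0$ and $\E Q=-\nabla R/n$, and $Q$ is uncorrelated with every linear statistic. Moreover,
\begin{align*}
\Gamma_1:=n\Cov\Lambda&=\frac{1-m^{-2}}{12(n-1)}\sum_iw_i^{\otimes2},\\
\Gamma_2:=n\Cov Q&=\frac{n-b}{4n^3(n-1)}\sum_{i<j}\Bigl[\frac{n-2b}{3(n-2)}\,a_{ij}^{\otimes2}+\frac{b-1}{n-3}\,h_{ij}^{\otimes2}\Bigr].
\end{align*}
The $a$-term is omitted when $n=2$, and the $h$-term when $b=1$. Hence $\Gamma:=n\Cov(\Lambda+Q)=\Gamma_1+\Gamma_2$.
\end{theorem}

\begin{proof}
\textbf{Step 1 (means and linear part).}
Clearly $\E\Lambda=0$. Lemma~\ref{lem:two} and the identity $\sum_t(t-\frac{m-1}2)^2=m(m^2-1)/12$ give $\Gamma_1$. Applied entrywise, the lemma gives $\E[A(B_t)u(B_s)]=-\frac1{n(n-1)}\sum_iA_iu_i$ for $s\ne t$. Summing over $s<t$ gives $\E Q$.

\textbf{Step 2 (order and grouping).}
Let $t_i$ be the index of the batch containing $i$. Put $\omega_{ij}=\operatorname{sign}(t_j-t_i)$ and $\iota_{ij}=\one\{t_i=t_j\}$. Then $n^2Q=\sum_{i\ne j}\one\{t_i<t_j\}A_ju_i$ and $2\cdot\one\{t_i<t_j\}=1+\omega_{ij}-\iota_{ij}$. Therefore
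\[
2n^2Q=X-Y+\text{constant},\qquad X=\sum_{i<j}\omega_{ij}a_{ij},\qquad Y=\sum_{i<j}\iota_{ij}h_{ij},
\]
with $Y=0$ if $b=1$. The last two terms of $h_{ij}$ affect only the constant, because $\sum_{j\ne i}\iota_{ij}=b-1$.

\textbf{Step 3 (orthogonality).}
Condition on the position $\pi^{-1}(l)$ of one sample. If $l\notin\{i,j\}$, then $\omega_{ij}$ has conditional mean zero. The conditional mean of $\omega_{lj}$ is the same for all $j\ne l$. So $X$ has conditional mean zero by \eqref{eq:rows}.

The variable $Y$ has mean zero by \eqref{eq:rows}. It depends only on the unordered partition into batches, which is independent of $\pi^{-1}(l)$. A linear statistic is a sum of functions of single positions, so it is uncorrelated with $X$ and $Y$. Reversing the order of the batches negates $X$ and preserves $Y$. Hence $X$ and $Y$ are uncorrelated too.

\textbf{Step 4 (covariance of $X$).}
If $n=2$, then $X=0$ by \eqref{eq:rows}. Otherwise put $p_2=\E\omega_{12}^2=\frac{n-b}{n-1}$ and $p_3=\E\omega_{12}\omega_{13}$. Signs of disjoint pairs are uncorrelated. By \eqref{eq:rows}, the sum of $a_{ij}a_{il}^\top$ over distinct $i,j,l$ is $-2\sum_{i<j}a_{ij}^{\otimes2}$. Thus $\Cov X=(p_2-2p_3)\sum_{i<j}a_{ij}^{\otimes2}$.

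The second moment of $\sum_j\omega_{1j}=b(m-1-2t_1)$ gives
\[
(n-1)p_2+(n-1)(n-2)p_3=\frac{n^2-b^2}3,
\qquad\text{so}\qquad
p_2-2p_3=\frac{(n-b)(n-2b)}{3(n-1)(n-2)} .
\]

\textbf{Step 5 (covariance of $Y$).}
Let $b\ge2$ and $\mathcal H=\sum_{i<j}h_{ij}^{\otimes2}$. Sum $h_eh_{e'}^\top$ over ordered pairs $(e,e')$ of two-element sets. By \eqref{eq:rows}, equal sets contribute $\mathcal H$, sets sharing one element contribute $-2\mathcal H$, and the total is zero. Disjoint sets therefore contribute $\mathcal H$. So $\Cov Y=(q_2-2q_3+q_4)\mathcal H$, where
\[
q_2=\E\iota_{12}=\frac{b-1}{n-1},\qquad q_3=\E\iota_{12}\iota_{13}=q_2\frac{b-2}{n-2},\qquad q_4=\E\iota_{12}\iota_{34}.
\]
Multiply $\sum_{l\ne3}\iota_{3l}=b-1$ by $\iota_{12}$ and take expectations. This gives $2q_3+(n-3)q_4=(b-1)q_2$, and hence
\[
q_2-2q_3+q_4=\frac{(b-1)(n-b)}{(n-1)(n-3)}.
\]
Finally, $n\Cov Q=(\Cov X+\Cov Y)/(4n^3)$.
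\end{proof}

\begin{remark}[Lie brackets and curvature]
The Lie bracket of two gradient fields is $\nabla^2f_j\nabla f_i-\nabla^2f_i\nabla f_j=w_j-w_i+a_{ij}$. For $b=1$, the range of $\Gamma$ is thus exactly the span of these brackets. For any $b$, at a critical point of $F$,
\begin{equation}\label{eq:Gstar}
\Gamma=\tfrac1{12}(1-m^{-2})\,HGH+\Gamma_2 .
\end{equation}
So $\Gamma$ is positive definite there whenever $H$ and $G$ are invertible. The term $\Gamma_2$ is $O(1/n)$ on bounded sets. It does not shrink with the step size.
\end{remark}

\section{Diffusion Limits: From One Epoch to the Whole Path}\label{sec:diff}

We expand RR around full gradient descent. The sampling errors retain their cancellation in every remainder term, and this makes the bounds uniform in $n$.

\subsection{Expansion of one epoch}

Fix a deterministic $y_0$ and let $y_{t+1}=y_t-\eta g(y_t)$. Put $J_m=I$ and $J_t=J_{t+1}(I-\eta H(y_t))$. Define the linear statistic
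\[
\ell=-\eta\sum_{t<m}J_{t+1}u(B_t;y_t).
\]
By Lemma~\ref{lem:two},
\begin{equation}\label{eq:covl}
\Cov\ell=\frac{\eta^2}{n-1}\sum_{s,t<m}\Bigl(\frac{\one\{s=t\}}b-\frac1n\Bigr)\sum_iJ_{s+1}u_i(y_s)u_i(y_t)^\top J_{t+1}^\top .
\end{equation}

\begin{lemma}[One-epoch expansion]\label{lem:epoch}
Let $\gamma\le T$, $|y_0-\theta_0|\le T'$ and $p\ge1$. For any epoch $k$, put $e_t=\theta_{k,t}-y_t$ and $\delta=\|e_0\|_{2p}+\gamma/\sqrt n$. With constants that also depend on $T'$:
\begin{enumerate}[label=(\roman*)]
\item $\|e_t-e_0\|_{2p}\le C(\gamma\delta+\gamma/\sqrt n)$ for $t\le m$.
\item $e_m=J_0e_0+\ell+\gamma^2Q(y_0)+r$, where $\|r\|_p\le C\gamma\delta^2$.
\item $\ell$ can be written with entries of norm at most $C\tau\gamma$, and
\[
\|\ell\|_p\le\frac{C\gamma^2}{\sqrt n},\qquad
\|\ell-\gamma^2\Lambda(y_0)\|_p\le\frac{C\gamma^3}{\sqrt n},\qquad
\|Q(y_0)\|_p\le\frac Cn .
\]
\end{enumerate}
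\end{lemma}

\begin{proof}
We have $|y_t-y_0|+|J_t-I|\le C\gamma$ and $|u_i(y_t)|\le C$. Sums over batches are bounded by inequality \eqref{eq:simple} of Lemma~\ref{lem:sum}.

\textbf{Step 1 (motion within the epoch).}
Since the gradients are $L$-Lipschitz,
\begin{equation}\label{eq:crude}
\Bigl|e_t-e_0+\eta\sum_{s<t}u(B_s;y_s)\Bigr|\le\eta L\sum_{s<t}|e_s| .
\end{equation}
By \eqref{eq:simple}, $\|\eta\sum_{s<t}u(B_s;y_s)\|_{2p}\le C\gamma/\sqrt n$. Gr\"onwall's inequality gives $\|e_t\|_{2p}\le C\delta$, and (i) follows from \eqref{eq:crude}.

The arrays $u_i(y_s)-u_i(y_0)$ are centered and bounded by $C\gamma$. A second use of \eqref{eq:simple} gives
\begin{equation}\label{eq:z}
e_t=e_0-\eta\sum_{s<t}u(B_s;y_0)+z_t,\qquad\|z_t\|_{2p}\le C\gamma\delta .
\end{equation}
Both $e_t$ and $z_t$ are determined before $B_t$ is drawn.

\textbf{Step 2 (linearization).}
Taylor's formula gives
\[
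e_{t+1}=(I-\eta H(y_t))e_t-\eta u(B_t;y_t)-\eta A(B_t;y_t)e_t-\eta\varepsilon_t,
\qquad|\varepsilon_t|\le\tfrac12L_2|e_t|^2 .
\]
Unrolling this recursion,
\begin{equation}\label{eq:unroll}
e_m=J_0e_0+\ell-\eta\sum_tJ_{t+1}A(B_t;y_t)e_t-\eta\sum_tJ_{t+1}\varepsilon_t .
\end{equation}
The last term has $L^p$ norm at most $C\gamma\delta^2$. The arrays $J_{t+1}A_i(y_t)-A_i(y_0)$ are centered and bounded by $C\gamma$. By \eqref{eq:simple}, we may therefore replace the third term by $-\eta\sum_tA(B_t;y_0)e_t$ at a cost of $C(\gamma/\sqrt n)\gamma\delta\le C\gamma\delta^2$.

Now substitute \eqref{eq:z}. The term in $e_0$ vanishes because $\sum_tA(B_t;y_0)=0$. The next term is exactly $\gamma^2Q(y_0)$. The term in $z_t$ is at most $C(\gamma/\sqrt n)\gamma\delta$ in $L^p$, again by \eqref{eq:simple}. This proves (ii).

\textbf{Step 3 (the noise terms).}
Since $\sum_tu(B_t;y_0)=0$, we may take $-\tau(J_{t+1}u_i(y_t)-u_i(y_0))$ as the entries of $\ell$ in batch $t$. They are bounded by $C\tau\gamma$, and \eqref{eq:simple} bounds $\|\ell\|_p$. With the right side evaluated at $y_0$,
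\[
J_{t+1}u_i(y_t)=u_i-\eta(m-1)Hu_i-\eta t\,w_i+O(\gamma^2).
\]
The remainder is centered in $i$ because all other terms are. The first two terms on the right cancel over the epoch, and the third contributes $\gamma^2\Lambda(y_0)$ to $\ell$. Apply \eqref{eq:simple} to the remainder. Finally, apply \eqref{eq:simple} to the inner and then the outer sum in $\gamma^2Q=\eta\sum_tA(B_t)\,\eta\sum_{s<t}u(B_s)$.
\end{proof}

\subsection{The fluctuation theorem}

Let $y_{k,t}$ be the result of $km+t$ steps of gradient descent on $F$. Let $\bar\theta_k$ be the result of $km$ steps of gradient descent on $F+\tau R$. Both start at $\theta_0$ and use step size $\eta$. Write $\Phi_k,\ell_k,Q_k$ for the quantities $J_0,\ell,Q(y_0)$ in epoch $k$, with $y_0=y_{k,0}$. Define
\[
\nu=\gamma\sqrt\tau=\frac{\gamma^{3/2}}{\sqrt n},\qquad U_k=\frac{\theta_k-\bar\theta_k}\nu .
\]
Theorem~\ref{thm:cov} and \eqref{eq:covl} make the following recursion explicit:
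\[
\Sigma_0=0,\qquad\Sigma_{k+1}=\Phi_k\Sigma_k\Phi_k^\top+\Cov\ell_k+\frac{\gamma^4}n\Gamma_2(y_{k,0}).
\]
Let $\vartheta$ solve $\dot\vartheta=-g(\vartheta)$ with $\vartheta(0)=\theta_0$. For a standard Brownian motion $W$, let $U$ solve
\begin{equation}\label{eq:sde}
dU(t)=-H(\vartheta(t))U(t)\,dt+\Gamma(\vartheta(t))^{1/2}dW(t),\qquad U(0)=0 .
\end{equation}

\begin{theorem}[Gaussian approximation and diffusion limit]\label{thm:diff}
Fix $T>0$. For all $n,b,\eta$ and all $k\ge1$ with $k\gamma\le T$:
\begin{enumerate}[label=(\alph*)]
\item $\dist\bigl(U_k,\cN(0,\Sigma_k/\nu^2)\bigr)\le C\sqrt\tau$.
\item $\dist\bigl(U_k,U(k\gamma)\bigr)\le C(\sqrt\tau+\gamma)$.
\end{enumerate}
For a fixed dataset and batch size, $(U_{\lfloor t/\gamma\rfloor})_{t\le T}$ converges weakly to $U$ in $D([0,T];\R^d)$ as $\eta\to0$.
\end{theorem}

\begin{proof}
Up to time $T$, both deterministic paths stay within distance $C$ of $\theta_0$, and all products of consecutive $\Phi_k$ are bounded by $C$.

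\textbf{Step 1 (a preliminary bound).}
Inequality \eqref{eq:crude} remains valid when its sums run over all steps since time zero. By \eqref{eq:simple}, a complete epoch contributes
\[
\Bigl\|\eta\sum_t\bigl(u(B_{k,t};y_{k,t})-u(B_{k,t};y_{k,0})\bigr)\Bigr\|_2\le\frac{C\gamma^2}{\sqrt n}
\]
to the noise sum. There are at most $T/\gamma$ complete epochs, and an incomplete one contributes at most $C\gamma/\sqrt n$. Gr\"onwall's inequality gives $\|\theta_k-y_{k,0}\|_2\le C\gamma/\sqrt n$. So the remainder of Lemma~\ref{lem:epoch}(ii) satisfies $\|r_k\|_1\le C\gamma^3/n=C\gamma^2\tau$ in every epoch.

\textbf{Step 2 (centering).}
Let $\Delta$ be the difference between the gradient descent paths for $F+\tau R$ and for $F$. Gr\"onwall's inequality gives $|\Delta|\le C\tau$. One step therefore maps $\Delta$ to
\[
(I-\eta H(y_{k,t}))\Delta-\eta\tau\nabla R(y_{k,t})+O(\eta\tau^2).
\]
Since $\tau\le\gamma$, one epoch maps it to $\Phi_k\Delta-\gamma\tau\nabla R(y_{k,0})+O(\gamma^2\tau)$. The middle term equals $\gamma^2\E Q_k$ by Theorem~\ref{thm:cov}.

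\textbf{Step 3 (reduction to independent epochs).}
Define
\[
\xi_k=\frac{\ell_k+\gamma^2(Q_k-\E Q_k)}\nu,\qquad V_0=0,\qquad V_{k+1}=\Phi_kV_k+\xi_k .
\]
By Steps 1 and 2, $U_k$ satisfies the same recursion with an $L^1$ error of at most $C\gamma^2\tau/\nu=C\gamma\sqrt\tau$ per epoch. Hence
\begin{equation}\label{eq:strong}
\E\max_{k\le T/\gamma}|U_k-V_k|\le C\sqrt\tau .
\end{equation}
The $\xi_k$ are independent and centered. Theorem~\ref{thm:cov} gives $\Cov V_k=\Sigma_k/\nu^2$.

\textbf{Step 4 (normal approximation).}
By Lemma~\ref{lem:epoch}(iii), the entries of $\ell_k/\nu$ are at most $C\sqrt\tau$. Also $\|\ell_k/\nu\|_3\le C\sqrt\gamma$ and $\|\gamma^2(Q_k-\E Q_k)/\nu\|_3\le C\sqrt\tau$. Each epoch thus contributes at most
\begin{equation}\label{eq:perepoch}
C\bigl(n\tau^{3/2}+\gamma\sqrt\tau+\tau^{3/2}\bigr)\le C\gamma\sqrt\tau
\end{equation}
to the bound of Lemma~\ref{lem:normal} for $V_k$. Summing and using \eqref{eq:strong} proves (a).

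\textbf{Step 5 (the diffusion).}
If $\eta L>1/2$, then (b) follows from (a) and \eqref{eq:metric}, because both covariances are bounded. Assume $\eta L\le1/2$.

Let $\Psi_k=\Phi_{k-1}\cdots\Phi_0$, and let $\dot\Psi=-H(\vartheta)\Psi$ with $\Psi(0)=I$. These matrices have bounded inverses. The error bound for Euler's method gives $y_{k,0}=\vartheta(k\gamma)+O(\eta)$ and $\Psi_k=\Psi(k\gamma)+O(\eta)$. Since $\Gamma$ is Lipschitz on bounded sets, uniformly in $n$ and $b$, Lemma~\ref{lem:epoch}(iii) gives $\Cov\xi_k=\gamma\Gamma(\vartheta(k\gamma))+O(\gamma^2)$. Now compare
\[
V_k=\Psi_k\sum_{j<k}\Psi_{j+1}^{-1}\xi_j,\qquad
U(t)=\Psi(t)\int_0^t\Psi(s)^{-1}\Gamma(\vartheta(s))^{1/2}dW(s).
\]
Up to $O(\gamma)$, the covariance of the sum is a Riemann sum for the covariance of the integral, and the integrand is Lipschitz. So $\Cov V_k=\Cov U(k\gamma)+O(\gamma)$. Part (b) follows from (a) and \eqref{eq:metric}.

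The summands are independent, and their third absolute moments add up to $O(\sqrt\gamma)$. A square-integrable martingale array that satisfies the Lindeberg condition, and whose predictable covariance converges to a continuous deterministic function, converges weakly to the Gaussian martingale with that covariance \citep[Section~7.1]{ek}. Apply this to the sum, multiply by $\Psi_k$, and use \eqref{eq:strong}. This proves the last claim.
\end{proof}

\begin{remark}[Bias versus fluctuation]
The regularizer moves the path by order $\tau$, while the fluctuations have order $\gamma\sqrt\tau$. The shift is the larger of the two when $n\gamma\ll1$, so it cannot be omitted from the centering.
\end{remark}

\section{The Long-Run Law at Every Epoch Length}\label{sec:stat}

We now impose Assumption~\ref{ass:sc} and remove the restrictions on the horizon and on $\gamma$. The reference path is $y_t\equiv\theta^\star$.

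\subsection{Moment bounds}

\begin{lemma}\label{lem:moment}
\begin{enumerate}[label=(\alph*)]
\item For $\gamma\le1/L$ and $p\in\{2,4\}$,
\[
\|\theta_{k+1}-\theta^\star\|_p\le(1-\mu\gamma+C\gamma^2)\|\theta_k-\theta^\star\|_p+C\gamma^2/\sqrt n .
\]
\item There is a constant $\eta_*\in(0,\min\{1,1/L\}]$ with the following property. If each $f_i$ is convex and $\eta\le\eta_*$, then
\[
\E|\theta_{k,t}-\theta^\star|^2\le C\bigl(\tau+e^{-\mu\eta(km+t)}\bigr).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The iterate $\theta_{k+1}$ differs from $\theta_k-\gamma g(\theta_k)$ by at most $\eta L\sum_t|\theta_{k,t}-\theta_k|$. The gradient step contracts the distance to $\theta^\star$ by the factor $1-\mu\gamma$. Apply Lemma~\ref{lem:epoch}(i).

(b) Number the steps by $N=km+t$. Let $x_N=\E|\theta_{k,t}-\theta^\star|^2$ and $x_N^+=\max_{N'\le N}x_{N'}$. The functions $\psi_i(\theta)=\langle u_i(\theta),\theta-\theta^\star\rangle$ sum to zero and satisfy
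\[
|\psi_i(\theta)-\psi_i(\theta')|\le C\bigl(1+|\theta-\theta^\star|+|\theta'-\theta^\star|\bigr)|\theta-\theta'| .
\]
Fix a position $j$ in batch $t$. Obtain $\pi'$ from $\pi_k$ by exchanging position $j$ with an independent uniform position $I$, and let $\theta'_{k,t}$ be the resulting iterate. Given $I$, the permutation $\pi'$ is uniform and independent of $\theta_k$. So $\pi_k(j)=\pi'(I)$ is uniform given $(\theta_k,\pi')$, and $\E\psi_{\pi_k(j)}(\theta'_{k,t})=0$.

Suppose that $I$ lies in batch $s$. If $s\ge t$, then $\theta'_{k,t}=\theta_{k,t}$. If $s<t$, step $s$ separates the two paths by at most $C\tau(1+|\theta_{k,s}-\theta^\star|)$. Steps $s+1,\dots,t-1$ use identical batches and are nonexpansive, because the $f_i$ are convex and $\eta\le1/L$. Cauchy--Schwarz, conditionally on $I$, gives
\[
|\E\psi_{\pi_k(j)}(\theta_{k,t})|\le C\tau(1+x_N^+).
\]
By Lemma~\ref{lem:two} at $\theta^\star$, the batch gradient has second moment at most $2L^2x_N+C/b$. Expand the squared distance after one step and use strong convexity. For $\eta\le\mu/(2L^2)$ this yields
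\[
x_{N+1}\le(1-\eta\mu)x_N+C_1\eta\tau(1+x_N^+).
\]
Choose $\eta_*$ so that also $2C_1\eta_*\le\mu$. Induction gives $x_N\le\max\{1,x_0\}$. Substituting this bound for $x_N^+$ and unrolling proves (b).
\end{proof}

From now on, fix a constant $\gamma_*\le\min\{1,1/L\}$ such that the factor in (a) is at most $1-\mu\gamma/2$ for all $\gamma\le\gamma_*$.

\subsection{The Gaussian approximation}

Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $H^\star$. Put
\[
\rho_j=(1-\eta\lambda_j)^m,\qquad\bar\gamma=\min\{\gamma,1\},\qquad\bar\nu=\bar\gamma\sqrt\tau,\qquad v=-(H^\star)^{-1}\nabla R(\theta^\star).
\]
In an orthonormal eigenbasis of $H^\star$, define
\begin{equation}\label{eq:Sigma}
\Sigma_{jl}=\frac{\tau\,G^\star_{jl}}{\lambda_j+\lambda_l-\eta\lambda_j\lambda_l}
-\frac{(1-\rho_j)(1-\rho_l)}{1-\rho_j\rho_l}\,\frac{G^\star_{jl}}{n\lambda_j\lambda_l}
+\frac{\bar\gamma^4(\Gamma_2^\star)_{jl}}{n(1-\rho_j\rho_l)} .
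\end{equation}

\begin{theorem}[Long-run law of random reshuffling]\label{thm:stat}
Suppose that Assumption~\ref{ass:sc} holds and $\eta\le\eta_*$. If $\gamma>\gamma_*$, suppose also that each $f_i$ is convex. Then $\Sigma\succeq0$ and $|\Sigma|\le C\bar\nu^2$. For all $n$, $b$ and $k\ge1$,
\[
\dist\Bigl(\frac{\theta_k-\theta^\star-\tau v}{\bar\nu},\ \cN\bigl(0,\Sigma/\bar\nu^2\bigr)\Bigr)\le C\sqrt\tau+\frac C{\bar\nu}\,e^{-\mu\gamma k/2}.
\]
\end{theorem}

\begin{proof}
\textbf{Step 1 (the covariance).}
Let $P=I-\eta H^\star$ and $\Phi=P^m$, so that $|\Phi|\le e^{-\mu\gamma}$. Since $\eta\sum_{t<m}P^t=(I-\Phi)(H^\star)^{-1}$, formula \eqref{eq:covl} becomes
\[
\Cov\ell=\eta\tau\sum_{t<m}P^tG^\star P^t-\frac1n(I-\Phi)(H^\star)^{-1}G^\star(H^\star)^{-1}(I-\Phi).
\]
Summing geometric series entrywise shows that \eqref{eq:Sigma} is
\begin{equation}\label{eq:series}
\Sigma=\sum_{j\ge0}\Phi^j\Bigl(\Cov\ell+\frac{\bar\gamma^4}n\Gamma_2^\star\Bigr)\Phi^j\succeq0 .
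\end{equation}
For $\gamma\le\gamma_*$, the bracket is $O(\gamma^4/n)$ by Lemma~\ref{lem:epoch}(iii). For $\gamma>\gamma_*$ it is $O(\tau)$, because then $1/n\le\tau/\gamma_*$. In both cases $|\Sigma|\le C\bar\nu^2$.

\textbf{Step 2 (short epochs, $\gamma\le\gamma_*$).}
Here $\bar\nu=\nu$. Lemma~\ref{lem:moment}(a) gives $\|\theta_j-\theta^\star\|_2\le C(e^{-\mu\gamma j/2}+\gamma/\sqrt n)$. By Lemma~\ref{lem:epoch}(ii),
\[
\theta_k-\theta^\star=\Phi^k(\theta_0-\theta^\star)+\sum_{j<k}\Phi^{k-1-j}(\ell_j+\gamma^2Q_j+r_j),
\qquad\|r_j\|_1\le C\gamma(e^{-\mu\gamma j}+\gamma\tau).
\]
The initial term and the remainders have total $L^1$ norm at most $C(e^{-\mu\gamma k/2}+\gamma\tau)$. We have $I-\Phi=\gamma H^\star+O(\gamma^2)$ and $|(I-\Phi)^{-1}|\le C/\gamma$. The means of the $Q_j$ therefore contribute
\[
-\gamma\tau(I-\Phi^k)(I-\Phi)^{-1}\nabla R(\theta^\star)=\tau v+O(\gamma\tau+e^{-\mu\gamma k}).
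\]
Since $\gamma\tau=\nu\sqrt\tau$, these errors are within the claimed bound.

What remains is a centered sum over independent epochs, with covariance $\Sigma-\Phi^k\Sigma\Phi^k$. Divide it by $\nu$ and apply Lemma~\ref{lem:normal}. By \eqref{eq:perepoch}, the error is at most $C\gamma\sqrt\tau\sum_{j\ge0}e^{-3\mu\gamma j}\le C\sqrt\tau$. By \eqref{eq:metric}, restoring the term $\Phi^k\Sigma\Phi^k$ costs at most $Ce^{-2\mu\gamma k}$.

\textbf{Step 3 (long epochs, remainder).}
Let $\gamma>\gamma_*$. Identity \eqref{eq:unroll} holds for every $\gamma$. With $e_t=\theta_{j,t}-\theta^\star$, it reads
\[
\theta_{j+1}-\theta^\star=\Phi(\theta_j-\theta^\star)+\ell_j+r_j',\qquad
r_j'=-\eta\sum_{t<m}P^{m-1-t}\bigl(A(B_{j,t};\theta^\star)e_t+\varepsilon_t\bigr).
\]
Put $\delta_j=\sqrt\tau+e^{-\mu\gamma(j+1)/2}$. Lemma~\ref{lem:moment}(b) gives
\[
|P^{m-1-t}|\,\|e_t\|_2\le Ce^{-\mu\eta(m-t)/2}\delta_j .
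\]
Both $(\sum_{s\ge1}e^{-\mu\eta s})^{1/2}$ and $\sum_{s\ge1}s^{-1/2}e^{-\mu\eta s/2}$ are $O(\eta^{-1/2})$. By \eqref{eq:sum} with $p=1$, the part of $r_j'$ involving $A$ has $L^1$ norm at most $C\sqrt\tau\,\delta_j$. The part involving $\varepsilon_t$ has $L^1$ norm at most
\[
C\eta\sum_{t<m}e^{-\mu\eta(m-t)}\bigl(\tau+e^{-\mu\eta(jm+t)}\bigr)\le C\bigl(\tau+\gamma e^{-\mu\gamma(j+1)}\bigr).
\]
So $\|r_j'\|_1\le C(\tau+e^{-\mu\gamma(j+1)/2})$. Since $\gamma>\gamma_*$, summing over epochs gives
\[
\Bigl\|\theta_k-\theta^\star-\sum_{j<k}\Phi^{k-1-j}\ell_j\Bigr\|_1\le C(\tau+e^{-\mu\gamma k/2}).
\]

\textbf{Step 4 (long epochs, normality).}
Now $\bar\nu\ge\gamma_*\sqrt\tau$. The entries of $\ell_j/\bar\nu$ in batch $t$ can be taken as $-\tau P^{m-1-t}u_i^\star/\bar\nu$. They are at most $C\sqrt\tau e^{-\mu\eta(m-t)}$. Lemma~\ref{lem:normal} with $q_k=0$ thus gives an error of at most $Cb\tau^{3/2}/\eta=C\sqrt\tau$.

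The shift $\tau v$ is $O(\bar\nu\sqrt\tau)$. The $\Gamma_2^\star$ term of \eqref{eq:series} is $O(n^{-2})=O(\bar\nu^2\tau)$. The tail $j\ge k$ of that series is $O(\bar\nu^2e^{-2\mu\gamma k})$. By \eqref{eq:metric}, all three are within the claimed bound.
\end{proof}

\begin{remark}[Three regimes]\label{rem:regimes}
The first term of \eqref{eq:Sigma} is the Lyapunov covariance for independent gradient errors of covariance $G^\star/b$. It is the leading term as $\gamma\to\infty$. For fixed $\gamma$ and $\eta\to0$,
\[
\frac{\Sigma_{jj}}\tau=\frac{G^\star_{jj}}{2\lambda_j}\Bigl(1-\frac{\tanh(\gamma\lambda_j/2)}{\gamma\lambda_j/2}\Bigr)+o(1).
\]
As $\gamma\to0$, \eqref{eq:series} and Lemma~\ref{lem:epoch}(iii) give $\Sigma-\Phi\Sigma\Phi=\gamma\nu^2(\Gamma^\star+O(\gamma))$. Hence $\Sigma/\nu^2=S+O(\gamma)$, where
\begin{equation}\label{eq:lyap}
H^\star S+SH^\star=\Gamma^\star .
\end{equation}
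This is the stationary covariance of the Ornstein--Uhlenbeck process obtained from \eqref{eq:sde} at $\theta^\star$.
\end{remark}

\begin{remark}[The order $\sqrt\tau$ cannot be improved]
Take $d=b=1$, $\theta_0=0$ and $f_i(\theta)=\theta^2/2+u_i\theta$. Let $u_i=2$ for a third of the indices and $u_i=-1$ for the rest. Then $v=0$. Fix $\eta$ and $k\ge1$, and let $n\to\infty$. The transient term in the theorem vanishes, and any fixed number of final draws become independent. So $\theta_k/\bar\nu$ converges in law to
\[
X=-\sqrt\eta\sum_{j\ge0}(1-\eta)^j\tilde u_j,
\]
where the $\tilde u_j$ are i.i.d., bounded and centered, with second and third moments equal to $2$. Expanding the characteristic function of each summand gives $\log\E e^{\mathrm iX}=-\frac12+\frac{\mathrm i}9\sqrt\eta+O(\eta)$. Hence $\E\sin X=e^{-1/2}\sqrt\eta/9+O(\eta)$, whereas every centered Gaussian gives zero.
\end{remark}

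\section{Decreasing Step Sizes and Oracle Complexity}\label{sec:dec}

Assumption~\ref{ass:sc} remains in force, but the $f_i$ need not be convex. Epoch $k$ now uses the step size $\gamma_k/m$. Lemmas~\ref{lem:epoch} and~\ref{lem:moment}(a) concern a single epoch, so they still apply.

Let $Z_k$ be the value of $\sqrt n(\Lambda+Q-\E Q)$ at $\theta^\star$ for the permutation $\pi_k$. These vectors are i.i.d.\ and centered, with covariance $\Gamma^\star$. Write $e_k=\theta_k-\theta^\star$. For $\gamma_k\le\gamma_*$, Lemma~\ref{lem:epoch} and the estimate $J_0=I-\gamma_kH^\star+O(\gamma_k^2)$ give
\begin{equation}\label{eq:dec}
\begin{aligned}
e_{k+1}&=(I-\gamma_kH^\star)e_k-\frac{\gamma_k^2}n\nabla R(\theta^\star)+\frac{\gamma_k^2}{\sqrt n}Z_k+r_k,\\
\|r_k\|_2&\le C(\gamma_k^2\delta_k+\gamma_k\delta_k^2),\qquad\delta_k=\|e_k\|_4+\gamma_k/\sqrt n .
\end{aligned}
\end{equation}
We separate the bias from the noise by the recursions
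\begin{equation}\label{eq:split}
\beta_{k+1}=(I-\gamma_kH^\star)\beta_k-\frac{\gamma_k^2}n\nabla R(\theta^\star),\qquad
V_{k+1}=(I-\gamma_kH^\star)V_k+\frac{\gamma_k^2}{\sqrt n}Z_k,
\end{equation}
both started at zero. The sequence $\beta_k$ is deterministic.

\subsection{Central limit theorems}

\begin{theorem}[Asymptotic normality]\label{thm:clt}
Fix the dataset and the batch size. Let $\gamma_k=c(k+1)^{-\alpha}$ with $c>0$ and $0<\alpha\le1$. If $\alpha<1$, put $\chi=0$. If $\alpha=1$, put $\chi=1/c$ and assume $c\mu>3/2$.
\begin{enumerate}[label=(\alph*)]
\item We have $n\beta_k/\gamma_k\to-(H^\star-\chi I)^{-1}\nabla R(\theta^\star)$ and
\[
\sqrt n\,\gamma_k^{-3/2}(\theta_k-\theta^\star-\beta_k)\Rightarrow\cN(0,S_\chi),
\qquad H^\star S_\chi+S_\chi H^\star-3\chi S_\chi=\Gamma^\star .
\]
\item If $1/2<\alpha<1$, then as $K\to\infty$, with both sums over $K\le k<2K$,
\[
\frac{\sqrt n\,\sum_k(\theta_k-\theta^\star-\beta_k)}{(\sum_k\gamma_k^2)^{1/2}}\Rightarrow\cN\bigl(0,(H^\star)^{-1}\Gamma^\star(H^\star)^{-1}\bigr).
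\]
\end{enumerate}
\end{theorem}

\begin{proof}
Constants here may depend on the dataset and the schedule. We have $\gamma_k/\gamma_{k+1}=1+(\chi+o(1))\gamma_k$ and $\mu>3\chi/2$. Each iterate takes finitely many values, so the initial epochs with $\gamma_k>\gamma_*$ affect only constants. We use Lemma~\ref{lem:rec}(a) repeatedly.

\textbf{Step 1 (remainder).}
By Lemma~\ref{lem:moment}(a), $x_k=\|e_k\|_4/\gamma_k$ satisfies
\[
x_{k+1}\le\bigl(1-(\mu-\chi+o(1))\gamma_k\bigr)x_k+C\gamma_k .
\]
So $x_k$ is bounded and $\|r_k\|_2=O(\gamma_k^3)$. Then $D_k=e_k-\beta_k-V_k$ satisfies
\[
\|D_{k+1}\|_2\le(1-\mu\gamma_k)\|D_k\|_2+C\gamma_k^3 .
\]
Dividing by $\gamma_{k+1}^{3/2}$ shows that $\|D_k\|_2=o(\gamma_k^{3/2})$. If $\alpha<1$, dividing by $\gamma_{k+1}^2$ shows that $\|D_k\|_2=O(\gamma_k^2)$.

\textbf{Step 2 (last iterate).}
Work in an eigenbasis of $H^\star$. Multiplying the first recursion in \eqref{eq:split} by $n/\gamma_{k+1}$ gives the limit of $n\beta_k/\gamma_k$. Put $\widehat V_k=\sqrt n\gamma_k^{-3/2}V_k$. The $(j,l)$ entry of $\Cov\widehat V_k$ obeys
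\[
x_{k+1}=\bigl(1-(\lambda_j+\lambda_l-3\chi+o(1))\gamma_k\bigr)x_k+\gamma_k(\Gamma^\star_{jl}+o(1)).
\]
Hence $\Cov\widehat V_k\to S_\chi$. The vector $\widehat V_k$ is a sum of independent centered terms. For large $k$, the sum of their third absolute moments obeys $x_{k+1}\le(1-(\mu-\frac32\chi)\gamma_k)x_k+C\gamma_k^{3/2}$, so it tends to zero. Lyapunov's CLT and Step 1 prove (a).

\textbf{Step 3 (average).}
By \eqref{eq:split}, $H^\star V_k=\gamma_kZ_k/\sqrt n+(V_k-V_{k+1})/\gamma_k$. Sum over $K\le k<2K$. Since $\|V_k\|_2=O(\gamma_k^{3/2})$, summation by parts bounds the contribution of the last term by $O(\gamma_K^{1/2})$ in $L^2$. Also $\|\sum_kD_k\|_2=O(K\gamma_K^2)$. For $1/2<\alpha<1$, both are negligible against $(\sum_k\gamma_k^2)^{1/2}\asymp\gamma_K\sqrt K$. Lyapunov's CLT for $\sum_k\gamma_kZ_k$ proves (b).
\end{proof}

\begin{remark}[Comparison with independent sampling]
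Averaged SGD fluctuates at order $K^{-1/2}$ with the sandwich covariance $(H^\star)^{-1}G^\star(H^\star)^{-1}$ \citep{pj}. Averaged RR fluctuates at order $K^{-1/2-\alpha}$. By \eqref{eq:Gstar}, its limiting covariance is $\frac1{12}(1-m^{-2})G^\star+O(1/n)$, so the Hessian cancels from the main term.
\end{remark}

\subsection{Removing the bias within one run}

When $\gamma_k$ is proportional to $1/k$, so is the leading bias. Two iterates can then cancel it without any Hessian information.

\begin{theorem}[Oracle complexity after extrapolation]\label{thm:oracle}
Let $c=6/\mu$ and $k_0=\lceil c/\gamma_*\rceil$. Run $\lceil\log n/(\mu\gamma_*)\rceil$ epochs of length $\gamma_*$, and label the result $\theta_{k_0}$. Continue with $\gamma_k=c/k$ for $k\ge k_0$. Then, for all $n$, $b$ and $K\ge k_0$,
\[
\E|2\theta_{2K}-\theta_K-\theta^\star|^2\le\frac C{nK^3}.
\]
Hence $O(n\log n+n^{2/3}\epsilon^{-1/3})$ sample gradients suffice for expected suboptimality $\epsilon$.
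\end{theorem}

\begin{proof}
Lemma~\ref{lem:moment}(a) gives $\|e_{k_0}\|_4\le C/\sqrt n$ and
\[
\|e_{k+1}\|_4\le(1-3/k)\|e_k\|_4+C/(k^2\sqrt n).
\]
By Lemma~\ref{lem:rec}(b), $\|e_k\|_4\le C/(k\sqrt n)$. So $\|r_k\|_2\le C/(k^3\sqrt n)$ in \eqref{eq:dec}.

Let $\beta=-\frac{c^2}n(cH^\star-I)^{-1}\nabla R(\theta^\star)$. The sequence $\beta/k$ satisfies the first recursion in \eqref{eq:split} up to an error of $|\beta|/k^3\le C/(nk^3)$. Start the second recursion at $V_{k_0}=0$, and put $D_k=e_k-\beta/k-V_k$. Then
\[
\|D_{k+1}\|_2\le\Bigl(1-\frac6k\Bigr)\|D_k\|_2+\frac C{k^3\sqrt n},\qquad
\E|V_{k+1}|^2\le\Bigl(1-\frac6k\Bigr)\E|V_k|^2+\frac C{nk^4}.
\]
Lemma~\ref{lem:rec}(b) gives $\|D_k\|_2\le C/(k^2\sqrt n)$ and $\E|V_k|^2\le C/(nk^3)$. The terms in $\beta$ cancel in $2e_{2K}-e_K$, which proves the bound. The complexity follows from $F(\theta)-F(\theta^\star)\le\frac L2|\theta-\theta^\star|^2$.
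\end{proof}

\begin{remark}[Scope of the improvement]
If $\nabla R(\theta^\star)\ne0$, the proof shows that the last iterate of the same run has mean-square error asymptotic to $|\beta|^2/K^2$. Extrapolation removes this term, which dominates the two-term rate of Section~\ref{sec:lit} when $K\gg n$. The comparison is with plain RR. Variance-reduced methods change the update and converge linearly.
\end{remark}

\section{Validation on a Solvable Example}\label{sec:example}

Take $n=2$, $b=d=1$ and $f_\pm(\theta)=\frac12(\lambda\pm a)\theta^2\pm u\theta$ with $\lambda>0$. Composing the two steps in either order gives exactly
\[
\theta_{k+1}=\bigl((1-\eta\lambda)^2-\eta^2a^2\bigr)\theta_k-\eta^2au\pm\eta^2\lambda u,
\]
with independent fair signs. To leading order in $\eta$, the stationary mean is $-\eta au/(2\lambda)$ and the stationary variance is $\eta^3\lambda u^2/4$.

Our formulas give $\nabla R(0)=au/2$ and $\Gamma^\star=\lambda^2u^2/8$. Equation \eqref{eq:lyap} gives $S=\lambda u^2/16$, and $\nu^2=4\eta^3$. So $\tau v$ and $\nu^2S$ agree with the direct calculation.

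\section{Discussion}\label{sec:disc}

\subsection{Summary of Contributions}

The epoch iterates of RR are approximately Gaussian whenever $\eta/b$ is small, whatever the size of the dataset. Their center is shifted by the regularizer $R$. Their covariance is given by Theorem~\ref{thm:cov} and the linearized dynamics, and the same matrix $\Gamma$ governs the limits for decreasing steps.

\subsection{Implications for Step Size and Batch Size}

For small steps and large $n$, Remark~\ref{rem:regimes} shows that the benefit of reshuffling in a direction of curvature $\lambda$ depends on $\gamma\lambda=n\eta\lambda/b$. When this number is large, the variance is essentially that of independent sampling. When it is small, the variance is multiplied by about $(\gamma\lambda)^2/12$. Reshuffling therefore suppresses noise mostly in flat directions.

\subsection{Limitations and Future Work}

We have not tracked the dependence of the constants on the dimension or the condition number. The proofs use Lipschitz Hessians for the individual losses, so they do not cover nonsmooth models. The restriction to the ends of epochs matters: for fixed $n$, iterates inside an epoch carry a discrete fluctuation of order $\eta$. Momentum methods, and schemes that couple the permutations of different epochs, need a different covariance calculation.

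\appendix
\section{Technical Lemmas}\label{app}

\subsection{Sums over the batches of one epoch}

Fix an epoch, and let $\cF_t$ be generated by everything drawn before $B_t$.

\begin{lemma}\label{lem:sum}
For $0\le t<m$, let $(X_{t,i})_i$ be a deterministic centered array of $d\times d$ matrices with $|X_{t,i}|\le c_t$. Let $z_t$ be an $\cF_t$-measurable vector. For $p\ge1$, put $\kappa_t=c_t\|z_t\|_{2p}$. Then
\begin{equation}\label{eq:sum}
\Bigl\|\sum_tX_t(B_t)z_t\Bigr\|_p\le\frac C{\sqrt b}\Bigl[\Bigl(\sum_t\kappa_t^2\Bigr)^{1/2}+\sum_t\frac{\kappa_t}{\sqrt{m-t}}\Bigr].
\end{equation}
In particular,
\begin{equation}\label{eq:simple}
\Bigl\|\eta\sum_tX_t(B_t)z_t\Bigr\|_p\le\frac{C\gamma}{\sqrt n}\max_t\kappa_t .
\end{equation}
The same bounds hold for arrays of vectors with $z_t=1$.
\end{lemma}

\begin{proof}
Hoeffding's inequality holds for sampling without replacement \citep[Section~6]{hoeff}. Apply it to each coordinate. The mean of $N$ draws from a population bounded by $c$ is then within $Cc/\sqrt N$ of the population mean in $L^{2p}$.

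Let $\bar X_t$ be the mean of $X_{t,i}$ over the $b(m-t)$ indices not used before batch $t$. These indices form a uniform subset, so $\|\bar X_t\|_{2p}\le Cc_t/\sqrt{b(m-t)}$. H\"older's inequality bounds $\|\sum_t\bar X_tz_t\|_p$ by the second term of \eqref{eq:sum}.

Given $\cF_t$, the batch $B_t$ is a uniform subset of the unused indices. So the vectors $(X_t(B_t)-\bar X_t)z_t$ are martingale differences with $L^{2p}$ norm at most $C\kappa_t/\sqrt b$. Burkholder's inequality, in the form $\|\sum_tM_t\|_{q}\le C_q(\sum_t\|M_t\|_q^2)^{1/2}$ for martingale differences and $q\ge2$, gives the first term. For \eqref{eq:simple}, use $\eta\sqrt{m/b}=\gamma/\sqrt n$.
\end{proof}

\subsection{Normal approximation}

\begin{lemma}\label{lem:normal}
Consider finitely many independent uniform permutations $\pi_k$. Let $\ell_k$ be a linear statistic of $\pi_k$ whose entries at position $j$ have norm at most $c_{k,j}$. Let $q_k$ be a mean-zero function of $\pi_k$ that is uncorrelated with $\ell_k$. Then $V=\sum_k(\ell_k+q_k)$ satisfies
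\[
\dist\bigl(V,\cN(0,\Cov V)\bigr)\le C\sum_k\Bigl(\sum_jc_{k,j}^3+\|\ell_k\|_3^2\|q_k\|_3+\|q_k\|_3^3\Bigr).
\]
\end{lemma}

\begin{proof}
Replace the summands one at a time by independent Gaussians with the same covariances. It then suffices to treat one summand $\ell+q$ and any $\varphi\in C^3$ whose third derivative is bounded by $1$.

\textbf{Step 1 (integration by parts).}
Let $(I_1,I_2)$ and $(I_3,I_4)$ be uniform ordered pairs of distinct positions, independent of each other and of $\pi$. Let $\ell+\Delta$ be the statistic after positions $I_1$ and $I_2$ are exchanged. The pair $(\ell,\ell+\Delta)$ is exchangeable, and centering gives $\E[\Delta\mid\pi]=-2\ell/(n-1)$. Hence, for $\phi\in C^3$,
\[
\E\langle\ell,\nabla\phi(\ell)\rangle=\frac{n-1}4\E\langle\Delta,\nabla\phi(\ell+\Delta)-\nabla\phi(\ell)\rangle,
\qquad \Cov\ell=\frac{n-1}4\E\Delta^{\otimes2}.
\]
Choose a permutation $\varsigma$ of the positions, depending only on $I_1,\dots,I_4$, that maps $(I_3,I_4)$ to $(I_1,I_2)$ and fixes every position outside these four. Let $\ell'$ be the statistic of $\pi'=\pi\circ\varsigma$. Then $\pi'$ is uniform and independent of $I_1,\dots,I_4$.

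Given $(\pi',I_1,I_2)$, the pair $(\pi(I_1),\pi(I_2))=(\pi'(I_3),\pi'(I_4))$ is uniform. So $\Delta$ is independent of $\ell'$. Both $|\Delta|$ and $|\ell-\ell'|$ are at most $2\sum_{r\le4}c_{I_r}$. By Taylor's formula, we may replace $\nabla\phi(\ell+\Delta)-\nabla\phi(\ell)$ by $\nabla^2\phi(\ell')\Delta$ to obtain
\begin{equation}\label{eq:stein}
\bigl|\E\langle\ell,\nabla\phi(\ell)\rangle-\E\Tr\bigl(\Cov(\ell)\nabla^2\phi(\ell)\bigr)\bigr|\le C\sup|\nabla^3\phi|\sum_jc_j^3 .
\end{equation}

\textbf{Step 2 (interpolation).}
Let $Z\sim\cN(0,\Cov\ell)$ and $\phi_t(x)=\E\varphi(\sqrt t\,x+\sqrt{1-t}\,Z)$. By Gaussian integration by parts, $\frac d{dt}\E\phi_t(\ell)$ is $1/(2t)$ times the difference in \eqref{eq:stein} for $\phi_t$. Since $|\nabla^3\phi_t|\le t^{3/2}$, integration over $[0,1]$ gives $|\E\varphi(\ell)-\E\varphi(Z)|\le C\sum_jc_j^3$.

\textbf{Step 3 (adding $q$).}
Let $Z'\sim\cN(0,\Cov q)$ be independent of $Z$. The vectors $\ell+q$ and $Z+Z'$ have the same mean and covariance. We may therefore subtract from $\varphi$ its second-order Taylor polynomial at zero. Then $|\nabla\varphi(x)|\le|x|^2/2$, and
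\[
|\E\varphi(\ell+q)-\E\varphi(\ell)|\le\|\ell\|_3^2\|q\|_3+\|q\|_3^3 .
\]
The same bound holds for $|\E\varphi(Z+Z')-\E\varphi(Z)|$ up to a constant, because $\|Z\|_3\le C\|\ell\|_2$ and $\|Z'\|_3\le C\|q\|_2$. Combine these two bounds with Step 2.
\end{proof}

\subsection{Scalar recursions}

The following facts are variants of the lemmas of \citet{chung}.

\begin{lemma}\label{lem:rec}
\begin{enumerate}[label=(\alph*)]
\item Let $\gamma_k>0$, $\gamma_k\to0$, $\sum_k\gamma_k=\infty$, $a_k\to a>0$ and $h_k\to h$. If $x_{k+1}=(1-a_k\gamma_k)x_k+\gamma_kh_k$ for large $k$, then $x_k\to h/a$. If only ``$\le$'' holds, then $\limsup x_k\le h/a$.
\item Let $r>0$, $h\ge0$ and $k_0\ge a\ge r+1$. If $x_{k+1}\le(1-a/k)x_k+hk^{-r-1}$ for $k\ge k_0$, then $x_k\le\max\{h,k_0^rx_{k_0}\}\,k^{-r}$ for $k\ge k_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For any $\epsilon>0$ and all large $k$,
\[
|x_{k+1}-h/a|\le(1-a\gamma_k/2)|x_k-h/a|+\epsilon\gamma_k .
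\]
Since $\sum_k\gamma_k=\infty$, this gives $\limsup|x_k-h/a|\le2\epsilon/a$. The inequality version follows by comparison.

(b) Use induction, together with $1-(a-1)/k\le1-r/k\le(1+1/k)^{-r}$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Ankirchner and Perko(2022)]{ap} S.~Ankirchner and S.~Perko. Towards diffusion approximations for stochastic gradient descent without replacement. Preprint, 2022.

\bibitem[Bolthausen(1984)]{bolt} E.~Bolthausen. An estimate of the remainder in a combinatorial central limit theorem. \emph{Z. Wahrsch. Verw. Gebiete}, 66, 1984.

\bibitem[Chung(1954)]{chung} K.~L. Chung. On a stochastic approximation method. \emph{Ann. Math. Statist.}, 25, 1954.

\bibitem[Daniels(1944)]{daniels} H.~E. Daniels. The relation between measures of correlation in the universe of sample permutations. \emph{Biometrika}, 33, 1944.

\bibitem[Dieuleveut et~al.(2020)]{ddb} A.~Dieuleveut, A.~Durmus, and F.~Bach. Bridging the gap between constant step size stochastic gradient descent and Markov chains. \emph{Ann. Statist.}, 48, 2020.

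\bibitem[Emmanouilidis et~al.(2026)]{evv} K.~Emmanouilidis, E.-V. Vlatakis-Gkaragkounis, and R.~Vidal. Shuffling the data, stretching the step-size: Sharper bias in constant step-size SGD. arXiv:2604.10373, 2026.

\bibitem[Ethier and Kurtz(1986)]{ek} S.~N. Ethier and T.~G. Kurtz. \emph{Markov Processes: Characterization and Convergence}. Wiley, 1986.

\bibitem[Fabian(1968)]{fabian} V.~Fabian. On asymptotic normality in stochastic approximation. \emph{Ann. Math. Statist.}, 39, 1968.

\bibitem[G\"urb\"uzbalaban et~al.(2021)]{gop} M.~G\"urb\"uzbalaban, A.~Ozdaglar, and P.~A. Parrilo. Why random reshuffling beats stochastic gradient descent. \emph{Math. Program.}, 186, 2021.

\bibitem[Hoeffding(1963)]{hoeff} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58, 1963.

\bibitem[Hu et~al.(2022)]{hu} J.~Hu, V.~Doshi, and D.~Y. Eun. Efficiency ordering of stochastic gradient descent. \emph{NeurIPS}, 2022.

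\bibitem[K\"uhn and Rosenow(2023)]{kr} M.~K\"uhn and B.~Rosenow. Anti-correlated noise in epoch-based stochastic gradient descent: Implications for weight variances in flat directions. arXiv:2306.05300, 2023.

\bibitem[Kushner and Yin(2003)]{ky} H.~J. Kushner and G.~G. Yin. \emph{Stochastic Approximation and Recursive Algorithms and Applications}. Springer, 2003.

\bibitem[Li(2026)]{li} J.~Li. Centered permutation prefixes for SGD with random reshuffling: Sharp rates, H\"older geometry, and composite proximal extensions. arXiv:2609.04578, 2026.

\bibitem[Liu(2026)]{liu} Z.~Liu. Random reshuffling dominates stochastic gradient descent. arXiv:2606.32005, 2026.

\bibitem[Mishchenko et~al.(2020)]{mkr} K.~Mishchenko, A.~Khaled, and P.~Richt\'arik. Random reshuffling: Simple analysis with vast improvements. \emph{NeurIPS}, 2020.

\bibitem[Nagaraj et~al.(2019)]{njn} D.~Nagaraj, P.~Jain, and P.~Netrapalli. SGD without replacement: Sharper rates for general smooth convex functions. \emph{ICML}, 2019.

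\bibitem[Perko(2025)]{perko} S.~Perko. Towards continuous-time approximations for stochastic gradient descent without replacement. Preprint, 2025.

\bibitem[Pflug(1986)]{pflug} G.~Ch. Pflug. Stochastic minimization with constant step-size: Asymptotic laws. \emph{SIAM J. Control Optim.}, 24, 1986.

\bibitem[Polyak and Juditsky(1992)]{pj} B.~T. Polyak and A.~B. Juditsky. Acceleration of stochastic approximation by averaging. \emph{SIAM J. Control Optim.}, 30, 1992.

\bibitem[Rajput et~al.(2020)]{rgp} S.~Rajput, A.~Gupta, and D.~Papailiopoulos. Closing the convergence gap of SGD without replacement. \emph{ICML}, 2020.

\bibitem[Safran and Shamir(2020)]{ss} I.~Safran and O.~Shamir. How good is SGD with random shuffling? \emph{COLT}, 2020.

\bibitem[Shaw and Whalley(2025)]{sw} L.~Shaw and P.~A. Whalley. Randomised splitting methods and stochastic gradient descent. Preprint, 2025.

\bibitem[Smith et~al.(2021)]{smith} S.~L. Smith, B.~Dherin, D.~G.~T. Barrett, and S.~De. On the origin of implicit regularization in stochastic gradient descent. \emph{ICLR}, 2021.

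\bibitem[Ying et~al.(2019)]{ying} B.~Ying, K.~Yuan, S.~Vlaski, and A.~H. Sayed. Stochastic learning under random reshuffling with constant step-sizes. \emph{IEEE Trans. Signal Process.}, 67, 2019.

\bibitem[Zantedeschi and Muthuraman(2026)]{zm} D.~Zantedeschi and K.~Muthuraman. Mini-batch covariance, diffusion limits, and oracle complexity in stochastic gradient descent: A sampling-design perspective. arXiv:2603.02417, 2026.

\end{thebibliography}
\end{document}
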